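\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\F{\mathcal{F}}
\def\prog{\mathrm{prog}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Optimal Speed-up from Extrapolation in (Stochastic) Non-Convex Optimization under the Polyak--\L ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $L$-smooth function satisfies the Polyak--\L ojasiewicz inequality with constant $\mu$ exactly when some vector field $\phi$ satisfies $\ip{\nabla f}{\phi}\ge f-f_*+\frac\mu2\|\phi\|^2$. We show that the Lipschitz constant $K$ of this field determines the worst-case gain from extrapolation. One can always take $K=\kappa:=L/\mu$, and strongly convex functions have $K=1$. Given the problem constants but not $\phi$, stochastic gradient descent with random extrapolation reduces an initial gap $\Delta$ to expected gap $\epsilon$ with
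\[
O\Big(\sqrt{\kappa K}\,\log\frac{2\Delta}{\epsilon}+\frac{K\sigma^2}{\mu\epsilon}\Big)
\]
gradients of variance at most $\sigma^2$. In high dimension we prove a matching lower bound for all randomized algorithms, whenever $K\le\kappa$ and both $K$ and $\Delta/\epsilon$ exceed absolute constants. Simpler methods miss this gain even for $K=5$ (with $\kappa$ and the dimension large). Deterministic methods that see only gradients need $\Omega(\kappa)$ queries. SGD and its one-step extrapolated variant, with any predetermined positive step sizes and batch sizes, need $\Omega(\kappa\sigma^2/(\mu\epsilon))$ samples.
\end{abstract}

\section{Introduction}
Consider the {\bf non-convex} problem
\begin{align}\label{eq:prob}
\min_{x\in\R^d}f(x),
\end{align}
where $f$ is $L$-smooth and is accessed through exact or unbiased {\bf stochastic} gradients. Xu et al.~\cite{xu} asked whether extrapolation makes gradient descent (GD) and stochastic gradient descent (SGD) faster on (\ref{eq:prob}). Their methods, GDE and SGDE, evaluate the gradient $g_t$ at an extrapolated point $x_t$:
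\begin{align}\label{eq:gde}
x_t=z_{t-1}-\eta g_{t-1},\qquad z_t=z_{t-1}-\eta g_t .
\end{align}
The bounds they obtained have the same order as those of GD and SGD, with an extra negative term. For general smooth functions no method can improve that order~\cite{carmon,arjevani}.

The obstruction survives under the Polyak--\L ojasiewicz (PL) inequality $\|\nabla f\|^2\ge2\mu(f-f_*)$, where $f_*=\min f$. There the complexity $O(\kappa\log\frac1\epsilon)$ of GD, with $\kappa=L/\mu$, is optimal~\cite{yue}. On strongly convex functions, however, extrapolation replaces $\kappa$ by $\sqrt\kappa$~\cite{nesterov}. Which property of a non-convex function decides how much can be gained? And does the gain persist when noise dominates?

We answer these questions for PL functions through the inequality
\begin{align}\label{eq:cert}
\ip{\nabla f(x)}{\phi(x)}\ \ge\ f(x)-f_*+\frac\mu2\|\phi(x)\|^2\qquad\text{for all }x\in\R^d .
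\end{align}
A strongly convex function satisfies it with $\phi(x)=x-x_*$. A PL function satisfies it with $\phi=\nabla f/\mu$. The first field is $1$-Lipschitz and the second is $\kappa$-Lipschitz. Requiring a $K$-Lipschitz field therefore gives a nested family of classes, which contains the strongly convex functions at $K=1$ and all smooth PL functions at $K=\kappa$. Our results are the following.
\begin{itemize}
\item With exact gradients, extrapolating by a random amount along accumulated gradients gives complexity $O(\sqrt{\kappa K}\log\frac{2\Delta}\epsilon)$ in expectation. With noise, a stagewise version needs $O(K\sigma^2/(\mu\epsilon))$ further samples. Both use one gradient per iteration and no function values. They are tuned with the problem constants and never access $\phi$ (Theorems~\ref{thm:main} and~\ref{thm:stage}).
\item Both terms are optimal among all randomized algorithms in high dimension, for $\Delta\ge128\epsilon$ and every $K$ between an absolute constant and $\kappa$ (Theorem~\ref{thm:lower}).
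\item Already for $K=5$, with $\kappa$ and the dimension large, every deterministic gradient-only method needs $\Omega(\kappa)$ queries. This includes GDE. With predetermined positive step sizes and batch sizes, SGD and SGDE need $\Omega(\kappa\sigma^2/(\mu\epsilon))$ samples when $\Delta\ge12\epsilon$ (Theorem~\ref{thm:sep}). On this class, the right form of extrapolation thus gains a factor $\kappa$ in the noise term.
\end{itemize}

\section{Related Work}
Under the PL inequality, SGD has noise term $O(\kappa\sigma^2/(\mu\epsilon))$~\cite{karimi}. Under strong convexity, multi-stage accelerated SGD has complexity $O(\sqrt\kappa\log\frac\Delta\epsilon+\sigma^2/(\mu\epsilon))$~\cite{ghadimi}. These rates and the lower bound of~\cite{yue} correspond to the two ends of our range of $K$. We are not aware of earlier matching bounds for the range between them.

The closest work is that of Hermant~\cite{hermant}, who asks what must be added to the PL inequality for momentum to help. His sufficient condition is that the gradient be well aligned with $x-x_*$. Work on quasar-convex functions also uses the direction $x-x_*$, together with a line search~\cite{hinder,fu} or random parameters~\cite{wang}. Inequality (\ref{eq:cert}) with a general field is a strong form of invexity~\cite{hanson}. It covers strongly convex functions under a change of variables whose inverse is Lipschitz. For these, Fatkhullin et al.~\cite{fatkhullin} obtain PL-type rates, and Tyurin et al.~\cite{tyurin} report accelerated rates under hidden convexity when the change of variables is locally nearly affine.

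Our algorithm is a variant of continuized Nesterov acceleration~\cite{even}, and we use the exponential scaling identity of Zhang and Cutkosky~\cite{zhang}. Hermant et al.~\cite{hermant2} showed that the continuized method dissipates energy on every smooth function, and deduced the rate $O(\epsilon^{-7/4})$ under a Lipschitz Hessian. Inequality (\ref{eq:energy}) below is a discrete, noisy version of their estimate. We add to the energy a cross term built from $\phi$. Such terms are classical for $\phi=x-x_*$ and $\phi=\nabla f$. We assume nothing about the Hessian beyond smoothness.

Theorem~\ref{thm:lower} builds on robust and probabilistic zero-chains~\cite{carmon,arjevani}, smoothed maxima~\cite{guzman}, and the shrinking scales of~\cite{yue}. Chains of blocks also appear in recent lower bounds for stationary points~\cite{zhou,kornowski}. The additional task here is to control the Lipschitz constant of $\phi$. Theorem~\ref{thm:sep} uses a constant-gradient adversary with a hidden direction, as in~\cite{chewi,jordan}, and places noise in fresh coordinates, as in~\cite{drori}.

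\section{Preliminaries}
Norms are Euclidean, $(a)_+=\max\{a,0\}$, and algorithms start at the origin.

\begin{definition}
A $(\mu,K)$-certificate for $f$ is a $K$-Lipschitz map $\phi:\R^d\to\R^d$ satisfying (\ref{eq:cert}).
\end{definition}

\begin{ass}\label{ass}
\begin{itemize}
\item[(i)] $\nabla f$ is $L$-Lipschitz, $f$ attains its minimum $f_*$, and $f(0)-f_*\le\Delta$.
\item[(ii)] $f$ has a $(\mu,K)$-certificate, where $\mu>0$ and $1\le K\le\kappa=L/\mu$.
\item[(iii)] A query at $x$ returns $g(x;\xi)$, with $\xi$ drawn afresh, where $\E\, g(x;\xi)=\nabla f(x)$ and $\E\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.
\end{itemize}
\end{ass}
We write $\F(L,\mu,K,\Delta)$ for the functions satisfying (i) and (ii). In (iii) the law of the noise may depend on $x$, and $g(\cdot;\xi)$ need not be a gradient field.

\medskip\noindent{\bf Remark. }The maximum of $\ip{\nabla f}{\phi}-\frac\mu2\|\phi\|^2$ over $\phi$ is $\|\nabla f\|^2/(2\mu)$, attained at $\nabla f/\mu$. So (ii) with $K=\kappa$ is exactly the PL inequality. Here are three sources of other certificates.
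\begin{itemize}
\item A $(\gamma,\mu)$-strongly quasar-convex function has, by definition, the $(\gamma^2\mu,1/\gamma)$-certificate $(x-x_*)/\gamma$. With exact gradients, methods designed for this particular field have a better dependence on $\gamma$ than our general bound~\cite{hinder,wang}.
\item Let $f=H\circ c$, where $H$ is $\mu$-strongly convex and $c$ is a diffeomorphism of $\R^d$ with $\|Dc^{-1}\|\le1$. Then $\phi(x)=Dc(x)^{-1}(c(x)-c(x_*))$ satisfies (\ref{eq:cert}). This field depends on $H$ only through $x_*$.
\item Let $f$ be $\mu$-PL and $\ell$-weakly convex with $\ell\ge\mu$. Put $y=\mathrm{prox}_{f/(2\ell)}(x)$ and $e=x-y$, so that $\nabla f(y)=2\ell e$. Weak convexity shows that $e$ is $1$-Lipschitz in $x$ and that $\ip{\nabla f(x)}e\ge\ell\|e\|^2$. With the PL inequality at $y$, it also gives $f(x)-f_*\le\ip{\nabla f(x)}e+(\frac\ell2+\frac{2\ell^2}\mu)\|e\|^2$. Hence $7\ell e/\mu$ is a $(\mu/7,7\ell/\mu)$-certificate.
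\end{itemize}

We will use the following {\bf scaling rule}. Replacing $f$ by $\alpha f(\cdot/\beta)$ and $\phi$ by $\beta\phi(\cdot/\beta)$ multiplies gaps by $\alpha$, gradients by $\alpha/\beta$, and both $L$ and $\mu$ by $\alpha/\beta^2$. It preserves $\kappa$ and $K$.

\begin{lemma}\label{lem:size}
Every $(\mu,K)$-certificate satisfies $\mu\|\phi(x)\|^2\le4K(f(x)-f_*)$.
\end{lemma}
\begin{proof}
Solve $y'=-\phi(y)$ with $y(0)=x$. Almost everywhere $\frac{d}{dt}\|\phi(y)\|\ge-K\|\phi(y)\|$, so $\|\phi(y(t))\|\ge e^{-Kt}\|\phi(x)\|$. By (\ref{eq:cert}), $\frac d{dt}f(y(t))\le-\frac\mu2e^{-2Kt}\|\phi(x)\|^2$. Integrate over $t\ge0$.
\end{proof}

Section~\ref{sec:sep} relies on a classical extension theorem.
\begin{lemma}[Wells~\cite{wells}, Le Gruyer~\cite{legruyer}]\label{lem:wells}
Let $Y\subset\R^N$ be closed. Suppose that $h_0:Y\to\R$ and $G:Y\to\R^N$ satisfy, for all $z,z'\in Y$,
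\[
\Big|h_0(z')-h_0(z)-\tfrac12\ip{G(z)+G(z')}{z'-z}\Big|\le\frac M4\|z-z'\|^2-\frac1{4M}\|G(z)-G(z')\|^2 .
\]
Then there is an $M$-smooth $h:\R^N\to\R$ with $h=h_0$ and $\nabla h=G$ on $Y$.
\end{lemma}

Finally, fix a $C^2$ function $\psi:\R\to[0,1]$ with $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$, and $0\le\psi'\le2$.

\section{Main Results}
We first analyze the method with constant parameters and then run it in stages. The two lower bounds follow.

\subsection{(Stochastic) Gradient Descent with Random Extrapolation}
Algorithm~\ref{alg:one} differs from (\ref{eq:gde}) in three ways. It extrapolates along a discounted sum of all past gradients, it keeps the extrapolation, and under Option R it randomizes the length. Option D is ordinary SGD with Nesterov momentum $1-\theta$.

\begin{algorithm}[h]
\caption{SGDRE$(z_0,\eta,\theta,T)$}\label{alg:one}
\begin{algorithmic}
\STATE Set $v_0=0$
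\FOR{$t=1,\ldots,T$}
\STATE Option R: draw $s_t$ independently from the exponential law with mean $1$. Option D: $s_t=1$
\STATE $x_t=z_{t-1}-s_t\eta v_{t-1}$
\STATE $g_t=g(x_t;\xi_t)$
\STATE $z_t=x_t-\eta g_t$
\STATE $v_t=(1-\theta)(v_{t-1}+g_t)$
\ENDFOR
\RETURN $z_T$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold and let $0<\theta\le1$. Take $0<\eta\le\frac1{4L}$ under Option R, or $0<\eta\le\frac\theta{16L}$ under Option D. Then
\[
\E f(z_T)-f_*\le\frac{2(f(z_0)-f_*)}{(1+\rho)^T}+\frac{2\eta\sigma^2}\rho,\qquad\text{where }\rho=\min\Big\{\frac\theta{16K},\frac{\eta\mu}{4\theta}\Big\}.
\]
In particular, if $\sigma=0$ and $\epsilon<\Delta$, then Option R with $z_0=0$, $\eta=\frac1{4L}$ and $\theta=\sqrt{K/\kappa}$ reaches expected gap $\epsilon$ in $\lceil16\sqrt{\kappa K}\log_2(2\Delta/\epsilon)\rceil$ iterations.
\end{thm}

\noindent{\bf Remark. }Up to constants, momentum $1-\theta$ multiplies the rate $\eta\mu$ of GD by $1/\theta$ until $\theta$ falls to $\sqrt{\eta\mu K}$.

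With exact gradients, $K$ need not be known. Try the guesses $\hat K=\min\{4^i,\kappa\}$ for $i=0,1,\ldots$, each for $\lceil16\sqrt{\kappa\hat K}\log_2(8\kappa\Delta/\epsilon)\rceil$ iterations from the origin. Stop when $\|\nabla f(z_T)\|^2\le2\mu\epsilon$, which certifies gap $\epsilon$. Since $\|\nabla f\|^2\le2L(f-f_*)$, each run with $\hat K\ge K$ succeeds with probability at least $3/4$. The expected total cost is therefore $O(\sqrt{\kappa K}\log(2\kappa\Delta/\epsilon))$.

\begin{proof}
Assume $f_*=0$ and define
\[
W(z,v)=f(z)+\frac\eta2\|v\|^2-\rho\ip{\phi(z)}v .
\]
The two bounds on $\rho$ multiply to $\rho^2\le\eta\mu/(64K)$. Minimizing over $v$ and applying Lemma~\ref{lem:size} gives
\begin{align}\label{eq:Wlow}
W(z,v)\ge f(z)-\frac{\rho^2}{2\eta}\|\phi(z)\|^2\ge\frac12f(z).
\end{align}
All iterates have finite second moments, because $\nabla f$ is Lipschitz. Condition on $(z,v)=(z_{t-1},v_{t-1})$. Write $s,x,g,z^+$ for $s_t,x_t,g_t,z_t$, and put $u=v+g$.

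\emph{Energy.} We claim that
\begin{align}\label{eq:extra}
\E\big[f(x)+\eta\ip{\nabla f(x)}v\big]\le f(z)+\frac{\theta\eta}{32}\|v\|^2 .
\end{align}
Under Option R let $q(s)=f(z-s\eta v)$. The left side equals $\int_0^\infty(q(s)-q'(s))e^{-s}ds=q(0)=f(z)$. Under Option D, smoothness bounds it by $f(z)+\frac{L\eta^2}2\|v\|^2$, and $L\eta\le\theta/16$. This proves (\ref{eq:extra}).

Under both options $L\eta\le1/4$, so
\begin{align}\label{eq:descent}
f(z^+)\le f(x)-\eta\ip{\nabla f(x)}g+\frac\eta8\|g\|^2 .
\end{align}
Add $\frac\eta2\|u\|^2=\frac\eta2\|v\|^2+\eta\ip gv+\frac\eta2\|g\|^2$ and take expectations. By (\ref{eq:extra}) and $\E\|g\|^2\le\E\|\nabla f(x)\|^2+\sigma^2$,
\begin{align}\label{eq:energy}
\E\Big[f(z^+)+\frac\eta2\|u\|^2\Big]\le f(z)+\frac\eta2\|v\|^2+\frac{\theta\eta}{32}\|v\|^2-\frac{3\eta}8\E\|\nabla f(x)\|^2+\frac{5\eta}8\sigma^2 .
\end{align}

\emph{Cross term.} Since $\|x-z\|=s\eta\|v\|$ and $\|z^+-x\|=\eta\|g\|$,
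\begin{align}\label{eq:cross}
\ip{\phi(z^+)}u\ge\ip{\phi(z)}v+\ip{\phi(x)}g-K\eta s\|v\|^2-K\eta\|g\|\|u\| .
\end{align}
By unbiasedness and (\ref{eq:cert}), $\E\ip{\phi(x)}g\ge\E[f(x)+\frac\mu2\|\phi(x)\|^2]$. Inequality (\ref{eq:descent}) gives $\E f(x)\ge\E f(z^+)-\eta\sigma^2/8$. Moreover $\|\phi(x)\|^2\ge\frac12\|\phi(z^+)\|^2-K^2\eta^2\|g\|^2$, and $\mu K\eta\le L\eta\le1/4$. Hence
\begin{align}\label{eq:gain}
\E\ip{\phi(x)}g\ge\E\Big[f(z^+)+\frac\mu4\|\phi(z^+)\|^2-\frac{K\eta}8\|g\|^2\Big]-\frac{\eta\sigma^2}8 .
\end{align}
Insert (\ref{eq:gain}) into the expectation of (\ref{eq:cross}), multiply by $\rho$, and subtract the result from (\ref{eq:energy}). We have $\E s=1$, $\rho K\le\theta/16$ and $\|v\|^2\le2\|u\|^2+2\|g\|^2$. So the error terms in $v,u,g$ total at most
\[
\frac{\theta\eta}{32}\E\Big[3\|v\|^2+2\|g\|\|u\|+\frac14\|g\|^2\Big]\le\frac{\theta\eta}4\E\|u\|^2+\frac\eta4\big(\E\|\nabla f(x)\|^2+\sigma^2\big).
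\]
The resulting coefficient of $\E\|\nabla f(x)\|^2$ is negative, and that of $\eta\sigma^2$ is $\frac58+\frac14+\frac\rho8\le1$. Therefore
\begin{align}\label{eq:undamped}
\E\Big[W(z^+,u)+\rho f(z^+)+\frac{\rho\mu}4\|\phi(z^+)\|^2-\frac{\theta\eta}4\|u\|^2\Big]\le W(z,v)+\eta\sigma^2 .
\end{align}

\emph{Damping.} Let $a=(1+\rho)(1-\theta)$, which lies in $[1-\theta,1]$ because $\rho\le\theta$. The bracket in (\ref{eq:undamped}) exceeds $(1+\rho)W(z^+,(1-\theta)u)$ by
\begin{align*}
&\frac\eta2\Big(1-a(1-\theta)-\frac\theta2\Big)\|u\|^2-\rho(1-a)\ip{\phi(z^+)}u+\frac{\rho\mu}4\|\phi(z^+)\|^2\\
&\qquad\ge\frac{\theta\eta}4\|u\|^2-\rho\theta\|\phi(z^+)\|\|u\|+\frac{\rho\mu}4\|\phi(z^+)\|^2\ \ge\ 0,
\end{align*}
where the last step uses $\rho\theta\le\eta\mu/4$. We have shown that
\[
(1+\rho)\,\E W(z_t,v_t)\le\E W(z_{t-1},v_{t-1})+\eta\sigma^2 .
\]
Iterating from $W(z_0,0)=f(z_0)$ and applying (\ref{eq:Wlow}) proves the bound. For the last claim, $\rho=1/(16\sqrt{\kappa K})$ and $(1+\rho)^{1/\rho}\ge2$.
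\end{proof}

\subsection{Stagewise SGDRE}
To remove the noise floor we restart with a smaller step size and a longer memory, following the multi-stage approach of~\cite{ghadimi}. No mini-batches or proximal subproblems are needed. Put
\[
\bar\rho=\frac1{16\sqrt{\kappa K}}\ \text{ under Option R},\qquad\bar\rho=\frac1{64\kappa}\ \text{ under Option D}.
\]

\begin{algorithm}[h]
\caption{Stagewise SGDRE}\label{alg:stage}
\begin{algorithmic}
\STATE Set $z^0=0$ and $J=\lceil\log_2(\Delta/\epsilon)\rceil$
\FOR{$j=1,\ldots,J$}
\STATE $\Delta_j=2^{-j}\Delta$ and $\rho_j=\min\{\bar\rho,\ \mu\Delta_j/(256K\sigma^2)\}$, with $\rho_j=\bar\rho$ if $\sigma=0$
\STATE $\eta_j=64K\rho_j^2/\mu$,\quad $\theta_j=16K\rho_j$,\quad $T_j=\lceil3/\rho_j\rceil$
\STATE $z^j=\text{SGDRE}(z^{j-1},\eta_j,\theta_j,T_j)$
\ENDFOR
\RETURN $z^J$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:stage}
Under Assumption~\ref{ass}, for $0<\epsilon<\Delta$, Algorithm~\ref{alg:stage} satisfies $\E f(z^J)-f_*\le\epsilon$. Under Option R it uses at most
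\[
64\sqrt{\kappa K}\,\Big\lceil\log_2\frac\Delta\epsilon\Big\rceil+\frac{4096K\sigma^2}{\mu\epsilon}
\]
stochastic gradients. Under Option D the same holds with $256\kappa$ in place of $64\sqrt{\kappa K}$.
\end{thm}

\noindent{\bf Remark. }The noise term does not involve $L$, and it is the same under both options. Ordinary Nesterov momentum thus already improves the noise term of SGD by a factor of order $\kappa/K$. Randomization is used only for the first term.

\begin{proof}
Under Option R, $\rho_j\le\bar\rho$ gives $\theta_j\le\sqrt{K/\kappa}\le1$ and $\eta_j\le\frac1{4L}$. Under Option D it gives $\theta_j\le\frac14$ and $\eta_j=4\theta_j\rho_j/\mu\le\frac{\theta_j}{16L}$. So Theorem~\ref{thm:main} applies to stage $j$, with $\rho=\rho_j$. We have $(1+\rho_j)^{T_j}\ge8$ and $2\eta_j\sigma^2/\rho_j=128K\rho_j\sigma^2/\mu\le\Delta_j/2$. By induction,
\[
\E f(z^j)-f_*\le\frac{\Delta_{j-1}}4+\frac{\Delta_j}2=\Delta_j,
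\]
where $\Delta_0=\Delta$. Finally, $T_j\le4/\bar\rho+1024K\sigma^2/(\mu\Delta_j)$ and $\sum_j1/\Delta_j\le2/\Delta_J\le4/\epsilon$.
\end{proof}

\subsection{A Matching Lower Bound}
In this subsection an algorithm may be randomized, may query arbitrary points adaptively, and may return any point $\hat x$. It knows all the problem constants.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C_0>0$ with the following property. Let $C_0\le K\le\kappa$ and $\Delta\ge128\epsilon$, and let $d$ be sufficiently large in terms of the problem constants. Consider any algorithm on $\R^d$ that makes $T$ queries.
\begin{itemize}
\item[(a)] If $T\le c\sqrt{\kappa K}\log(\Delta/\epsilon)$, then $\E f(\hat x)-f_*>\epsilon$ for some $f\in\F(L,\mu,K,\Delta)$, even if each query returns the exact value and gradient.
\item[(b)] If $T\le cK\sigma^2/(\mu\epsilon)$, then $\E f(\hat x)-f_*>\epsilon$ for some $f\in\F(L,\mu,K,\Delta)$ and some oracle satisfying Assumption~\ref{ass}(iii).
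\end{itemize}
\end{thm}

\noindent{\bf Remark. }Exact gradients satisfy Assumption~\ref{ass}(iii). In the stated range, Theorems~\ref{thm:stage} and~\ref{thm:lower} therefore identify the dimension-free minimax complexity as
\[
\Theta\Big(\sqrt{\kappa K}\,\log\frac\Delta\epsilon+\frac{K\sigma^2}{\mu\epsilon}\Big).
\]

The hard function is a chain of blocks. Each block takes about $\sqrt{\kappa/K}$ queries to cross, and about $K$ blocks must be crossed to halve the gap.

\paragraph{Construction.}
Fix integers $n,b\ge1$ and $m\ge2$, and put $B=(b+1)m$, $N=Bn$ and $\tau=\frac1{3n}$. Number the pairs $(j,i)\in[B]\times[n]$ lexicographically by $1,\ldots,N$. Given an injection $\iota:[N]\to[d]$, write $x_{j,i}$ for $x_{\iota(j,i)}$ and call these the chain coordinates. Let $c_i=\sqrt n$ for $i<n$ and $c_n=1$. Define
\[
r_j=\Big(1-\frac1m\Big)^{(j-1)/2},\qquad w_{j,i}=\frac{c_ix_{j,i}}{r_j},\qquad y_{j,i}=5\psi(w_{j-1,n})-\frac in-w_{j,i},
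\]
with the convention $\psi(w_{0,n})=1$. For $y\in\R^n$ let
\[
P(y)=\max\Big\{\ip\lambda y-\frac\tau2\|\lambda\|^2:\ \lambda\ge0,\ \textstyle\sum_i\lambda_i\le1\Big\}.
\]
This function is nonnegative and $3n$-smooth, and its gradient is the maximizer $\lambda$. The optimality conditions give $\lambda_i=(y_i-\nu)_+/\tau$ for some $\nu\ge0$. Since no $\lambda_{i'}$ exceeds $1$,
\begin{align}\label{eq:inactive}
\lambda_i=0\quad\text{if }y_i\le0,\text{ or if }y_i\le y_{i'}-\tau\text{ for some }i'.
\end{align}
Let $p_{j,i}=\frac{r_j}{c_i}(-1-w_{j,i})_+$ and
\[
f(x)=\sum_{j=1}^Br_j^2\Big[P(y_j)+5\big(1-\psi(w_{j,n})\big)\Big]+\frac12\|p\|^2 .
\]
The map $x\mapsto r_jy_j$ is $O(\sqrt n)$-Lipschitz, $\|\nabla P\|_1\le1$, and $r_j\le r_{j-1}$. So the $j$-th summand is $O(n^2)$-smooth. It involves only blocks $j-1$ and $j$, and $\frac12\|p\|^2$ is $1$-smooth. Hence $f$ is $M$-smooth with $1\le M=O(n^2)$.

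To make distant queries useless, take $R$ large, let $\omega(x)$ be $x$ minus its projection onto the ball $\{\|x\|\le R\}$, and put
\[
\chi(x)=1-\psi\big(\|x\|/R-1\big),\qquad F=\chi f+16M\|\omega\|^2 .
\]
Define $F_k$ in the same way, but with the chain coordinates after the $k$-th set to zero inside $f$. It depends on $\iota$ only through $\iota(1),\ldots,\iota(k)$, and $F_k=F$ for $k\ge N$. Let $\prog(x)$ be the last chain index at which $|w_{j,i}|>\tau$, or $0$ if there is none.

\begin{lemma}\label{lem:hard}
There is an absolute constant $C\ge1$ such that the following hold when $R$ is large enough in terms of $n,m,b$.
\begin{itemize}
\item[(i)] $F$ is $Cn^2$-smooth, $\min F=0$, and $F(0)\le8m$.
\item[(ii)] $F$ has a $(\frac1{Cm},Cm)$-certificate.
\item[(iii)] If $\prog(x)\le k$, then $F$ and $F_{k+1}$ have the same value and gradient at $x$.
\item[(iv)] If $\prog(x)\le bmn$ or $\|x\|\ge3R$, then $F(x)\ge m4^{-b}$.
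\end{itemize}
\end{lemma}
\begin{proof}
\emph{A field for $f$.} With $\lambda_j=\nabla P(y_j)$ and $\lambda_{B+1}=0$,
\begin{align}\label{eq:partial}
-\frac{\partial f}{\partial x_{j,i}}=r_jc_i\lambda_{j,i}+p_{j,i}+\mathbf 1_{i=n}\,\frac{5\psi'(w_{j,n})}{r_j}\big(r_j^2-r_{j+1}^2\|\lambda_{j+1}\|_1\big).
\end{align}
All three terms are nonnegative. Let $\phi_0(x)$ have chain coordinates $-\frac{r_j}{c_i}(y_{j,i})_+$ and all other coordinates zero. Because $\sum_ic_i^{-2}\le2$ and $r_j\le r_{j-1}$, this field is $C_1$-Lipschitz for an absolute constant $C_1\ge1$. Put $S=\ip{\nabla f}{\phi_0}$. From (\ref{eq:partial}), $\ip{\lambda_j}{(y_j)_+}\ge P(y_j)$ and $y_{j,i}\ge-1-w_{j,i}$, we get
\begin{align}\label{eq:S}
S\ge\sum_jr_j^2P(y_j)+\|p\|^2 .
\end{align}
We claim that
\begin{align}\label{eq:two}
\|\phi_0\|^2\le48S,\qquad f\le6mS .
\end{align}
Let $\bar y_j=\max_i(y_{j,i})_+$. Placing weight $\min\{1,\bar y_j\}$ on a largest coordinate shows that $P(y_j)\ge\frac12\bar y_j\min\{1,\bar y_j\}$. Hence $\min\{\bar y_j,6\}^2\le12P(y_j)$. Also $(y_{j,i})_+\le\min\{\bar y_j,6\}+(-1-w_{j,i})_+$. Thus $\|\phi_0\|^2\le48\sum_jr_j^2P(y_j)+2\|p\|^2\le48S$.

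If $\psi(w_{j,n})=1$ for every $j$, then $f\le S$ by (\ref{eq:S}). Otherwise let $j$ be the first block with $\psi(w_{j,n})<1$. Then $y_{j,n}=4-w_{j,n}>2$, so $P(y_j)\ge1$ and $r_j^2\le S$. Since $\sum_{j'\ge j}r_{j'}^2\le mr_j^2$, we obtain $f\le S+5mS$. This proves (\ref{eq:two}).

Let $x_*$ have all $w_{j,i}=5$ and all other coordinates zero. Then $f$, $\nabla f$ and $\phi_0$ vanish at $x_*$. The $(j,i)$ coordinates of $\nabla f$ and $\phi_0$ are nonpositive everywhere, and they vanish when $w_{j,i}\ge5$. Therefore
\begin{align}\label{eq:sign}
\ip{\nabla f(x)}{x-x_*}\ge0,\qquad\ip{\phi_0(x)}{x-x_*}\ge0 .
\end{align}

\emph{Proof of (i).} Take $R\ge\max\{1,\|x_*\|\}$. Then $F\ge0=F(x_*)$ and $F(0)=f(0)\le5+5m\le8m$. The cutoff $\chi$ varies only on the shell $2R\le\|x\|\le3R$. There $f\le8MR^2$, $\|\nabla f\|\le4MR$, $\|\nabla\chi\|\le2/R$ and $\|\nabla^2\chi\|=O(R^{-2})$. So $F$ is $O(M)$-smooth.

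\emph{Proof of (ii).} Write $t=\|\omega\|=(\|x\|-R)_+$. Both $\nabla\chi$ and $\omega$ are radial, and $t\ge R$ on the shell. The bounds just used therefore give
\[
\nabla F=\chi\nabla f+a(x)\,\omega,\qquad16M\le a(x)\le32M .
\]
Wherever $\chi<1$ we have $\|x-x_*\|\le3t$, so $(1-\chi)S\le9C_1Mt^2$. Let $\Phi=\phi_0+C_1\omega$, which is $2C_1$-Lipschitz. When $t>0$ we have $\omega=tx/\|x\|$ and $\|x\|>R$. So (\ref{eq:sign}) yields
\[
\ip{\nabla F}\Phi\ge S+7C_1Mt^2-\frac{t\|x_*\|}R\big(C_1\|\nabla f\|+32M\|\phi_0\|\big).
\]
By (\ref{eq:two}), $\|\nabla f\|^2\le2Mf\le12MmS$ and $\|\phi_0\|^2\le48S$. For large $R$ the subtracted term is thus at most $t\sqrt S\le(S+t^2)/2$, and $\ip{\nabla F}\Phi\ge S/2+6Mt^2$. Using (\ref{eq:two}) again,
\[
F\le12m\ip{\nabla F}\Phi,\qquad\|\Phi\|^2\le C_2\ip{\nabla F}\Phi
\]
for an absolute constant $C_2$. Hence $24m\Phi$ is a $(\frac1{24C_2m},48C_1m)$-certificate.

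\emph{Proof of (iii).} Suppose that $\prog(x)\le k$ and that $(j,i)$ has index at least $k+2$. Then $w_{j,i}$ and its predecessor are at most $\tau$ in absolute value, so the last two terms of (\ref{eq:partial}) vanish. If $i=1$, then $y_{j,1}\le-\frac1n+\tau<0$. If $i>1$, then $y_{j,i-1}-y_{j,i}\ge\frac1n-2\tau=\tau$. In both cases $\lambda_{j,i}=0$ by (\ref{eq:inactive}). So $F=F_{k+1}$ on the convex set $\{\prog\le k\}$. This set is the closure of its interior, so the gradients agree on it too.

\emph{Proof of (iv).} Where $\chi<1$ we have $f\le\frac92Mt^2$, so $F\ge f$ everywhere. If $\prog(x)\le bmn$, the last $m$ blocks give $f\ge5m(1-\frac1m)^B\ge m4^{-b}$. If $\|x\|\ge3R$, then $F\ge64R^2\ge m$ for large $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $\iota$ uniformly at random. For $\pi\in(0,1]$, let $\xi$ be Bernoulli with mean $\pi$ and use the unbiased oracle
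\begin{align}\label{eq:oracle}
g(x;\xi)=\nabla F_k(x)+\frac\xi\pi\big(\nabla F_{k+1}(x)-\nabla F_k(x)\big),\qquad k=\prog(x).
\end{align}
When $\pi=1$ this is $\nabla F(x)$, and we let the oracle also return $F_{k+1}(x)=F(x)$. We first show that, for large $d$,
\begin{align}\label{eq:info}
T\le\frac{bmn}{4\pi}\quad\Longrightarrow\quad\E F(\hat x)\ge\frac m2\,4^{-b}.
\end{align}

Treat $\hat x$ as query $T+1$ and let $k_t=\xi_1+\cdots+\xi_t$. Consider an auxiliary run with the same random seed and the same $\xi_t$, in which $\prog$ of the $t$-th query is computed from the first $k_{t-1}$ chain coordinates only. Fix the seed and all the $\xi_t$. By induction, the $t$-th auxiliary answer depends on $\iota$ only through its first $k_t$ values, and the $t$-th auxiliary query only through its first $k_{t-1}$ values.

Call the $t$-th auxiliary query \emph{bad} if its norm is below $3R$ and its true $\prog$ exceeds $k_{t-1}$. A vector of norm below $3R$ has at most $Q=9R^2n/(\tau r_B)^2$ coordinates larger than $\tau r_B/\sqrt n$ in absolute value. Given the first $k_{t-1}$ values of $\iota$, each later value is uniform on at least $d-N$ positions. So some query is bad with probability at most $(T+1)NQ/(d-N)$, which is at most $1/4$ for large $d$.

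If no query is bad, the auxiliary and true runs coincide. This uses the fact that all the $F_k$ have the same value and gradient when $\|x\|\ge3R$. By Markov's inequality, $k_T>bmn$ with probability at most $1/4$. Thus Lemma~\ref{lem:hard}(iv) applies to $\hat x$ with probability at least $1/2$. This proves (\ref{eq:info}) on average over $\iota$, and hence for some $\iota$.

Now let $C_0=2C^2$ and $m=\lfloor K/C^2\rfloor$. Rescale $F$ with $\alpha/\beta^2=Cm\mu$. The result has a $(\mu,K)$-certificate, and it is $L$-smooth whenever $n^2\le\kappa/K$.

For (a), take $\pi=1$, $n=\lfloor\sqrt{\kappa/K}\rfloor$, $b=\lfloor\log_4(\Delta/(32\epsilon))\rfloor\ge1$ and $\alpha=\Delta/(8m)$. The initial gap is at most $\Delta$. By (\ref{eq:info}), the expected final gap is at least $4^{-b}\Delta/16\ge2\epsilon$ for all $T\le bmn/4$. This threshold is $\Omega(\sqrt{\kappa K}\log(\Delta/\epsilon))$.

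For (b), we may assume $\sigma>0$. Take $n=b=1$ and $\alpha=16\epsilon/m$. The initial gap is at most $128\epsilon$, and the expected final gap is at least $2\epsilon$ for all $T\le m/(4\pi)$. It remains to bound the variance. When $k=\prog(x)<N$, the arguments of $f$ in $F_k$ and $F_{k+1}$ differ in one coordinate, by at most $1/3$. By (\ref{eq:partial}), the partial derivative in that coordinate is at most $1$ in absolute value between them. Before rescaling, therefore,
\[
\|\nabla F_{k+1}(x)-\nabla F_k(x)\|\le\frac M3+1+\frac2{3R}=O(1).
\]
Since $(\alpha/\beta)^2=16C\mu\epsilon$, the rescaled oracle has variance at most $C_3\mu\epsilon(1-\pi)/\pi$ for an absolute constant $C_3$. Choose $\pi=\min\{1,C_3\mu\epsilon/\sigma^2\}$. The variance is then at most $\sigma^2$, and $m/(4\pi)=\Omega(K\sigma^2/(\mu\epsilon))$.
\end{proof}

\subsection{Lower Bounds for GDE, SGD and SGDE}\label{sec:sep}
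We finally show why Algorithm~\ref{alg:one} uses both randomness and a long memory.

\begin{definition}
A \emph{$k$-use method} queries the points $x_t=-\sum_{s<t}a_{t,s}g_s$, where $g_s$ is the mean of $b_s$ independent stochastic gradients at $x_s$. The batch sizes and the coefficients $a_{t,s}\ge0$ are fixed in advance and do not depend on $d$. For each $s$ we require that $a_{s+1,s}>0$ and that $a_{t,s}$ take at most $k$ distinct nonzero values as $t$ varies. The output is any point in the span of the observed gradients.
\end{definition}

With arbitrary predetermined positive step sizes and batch sizes, SGD is a $1$-use method and SGDE (\ref{eq:gde}) is a $2$-use method. Any averaging of the iterates is allowed in the output.

\begin{thm}\label{thm:sep}
There are absolute constants $c,C_0>0$ such that the following hold for $\kappa\ge C_0$.
\begin{itemize}
\item[(a)] Suppose that a deterministic algorithm observes only exact gradients and makes $T\le c\kappa$ queries in dimension $d\ge T+3$. Then $f(\hat x)-f_*\ge\Delta/3$ for some $f\in\F(L,\mu,5,\Delta)$.
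\item[(b)] Let $\sigma>0$ and $\Delta\ge12\epsilon$. Suppose that a $k$-use method draws $T\le c\kappa\sigma^2/(k\mu\epsilon)$ samples in total. Then $\E f(\hat x)-f_*>\epsilon$ for some dimension $d$, some $f\in\F(L,\mu,5,\Delta)$ and some oracle satisfying Assumption~\ref{ass}(iii).
\end{itemize}
\end{thm}

\noindent{\bf Remark. }On this class, Option R reduces the expected gap by any constant factor with $O(\sqrt\kappa)$ exact gradients. By (a), GDE, the heavy-ball method and deterministic Nesterov momentum need $\Omega(\kappa)$. For a stochastic example take $\Delta=12\epsilon$ and $\sigma^2=L\epsilon$. Then SGD and SGDE need $\Omega(\kappa^2)$ samples, while Algorithm~\ref{alg:stage} needs $O(\kappa)$ under either option.

\medskip
Both parts rest on a function that shows the same gradient at every query and hides the direction of its minimizers. Let $e_1$ be the first basis vector.

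\begin{lemma}\label{lem:hide}
Let $M\ge1024$, let $Z\subset\R^N$ be compact, and let $\Psi:Z\to[0,\frac1{128}]$ satisfy
\begin{align}\label{eq:jet}
|\Psi(z)-\Psi(z')-\ip{e_1}{z-z'}|\le\frac M4\|z-z'\|^2\qquad(z,z'\in Z).
\end{align}
Then there is a $C'M$-smooth $f:\R^N\times\R\to\R$, with $C'$ absolute, that has minimum $0$ and a $(\frac1{12},5)$-certificate. It satisfies $\nabla f(z,0)=(e_1,0)$ for $z\in Z$, and $\frac14\le f(z,0)\le\frac34$ for all $z$.
\end{lemma}
\begin{proof}
Let $\delta=1/(4\sqrt M)\le1/128$. Prescribe value $\Psi$ and gradient $e_1$ on $Z$, and value and gradient zero at all points at distance at least $\delta$ from $Z$. Pairs within $Z$ satisfy the hypothesis of Lemma~\ref{lem:wells} by (\ref{eq:jet}). A mixed pair at distance $r\ge\delta$ satisfies it because $\frac1{128}+\frac r2+\frac1{4M}\le\frac M4r^2$. So there is an $M$-smooth extension $h$. It obeys $|h|\le\frac1{128}+\delta+\frac M2\delta^2\le\frac1{16}$, and hence $\|\nabla h\|^2\le2M(h-\inf h)\le M$.

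Let $\zeta(q)=1-\psi(1+2|q|)$. This is a $C^2$ function supported in $[-\frac12,\frac12]$, with $\zeta(0)=1$, $\zeta'(0)=0$ and $|\zeta'|\le4$. Define
\[
f(z,q)=\tfrac12(1+q)^2+\zeta(q)\,h(z-qe_1).
\]
This function is $O(M)$-smooth, and $\nabla f(z,0)=(\nabla h(z),1-\partial_1h(z))$ equals $(e_1,0)$ on $Z$. Since $1+q\ge\frac12$ on the support of $\zeta$, we have $\frac14(1+q)^2\le f\le\frac34(1+q)^2$ everywhere.

The vector $z-qe_1$ is constant along the direction $(e_1,1)$. So the derivative of $f$ in that direction is $1+q+\zeta'(q)h(z-qe_1)$, and the last term is at most $|1+q|/2$ in absolute value. The field $\phi=3(1+q)(e_1,1)$ is $3\sqrt2$-Lipschitz and satisfies
\[
\ip{\nabla f}\phi\ge\tfrac32(1+q)^2\ge f+\tfrac1{24}\|\phi\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We need an elementary fact. For every finite nonempty $A\subset\R$ and every $\Lambda>0$ there is a map $\gamma:A\to[0,(|A|-1)/\Lambda]$ with
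\begin{align}\label{eq:oned}
|\gamma(a)-\gamma(a')-(a-a')|\le\Lambda(a-a')^2\qquad(a,a'\in A).
\end{align}
To construct it, sort $A$ and start from $0$. Across a gap of length $\ell$, increase $\gamma$ by $\ell$ if $\ell\le1/\Lambda$, and leave it unchanged otherwise. Each gap contributes an error of at most $\Lambda\ell^2$, and $\sum\ell^2\le(\sum\ell)^2$.

Put $M=\kappa/(12C')$, which is at least $1024$ if $C_0$ is large. We rescale the function of Lemma~\ref{lem:hide} with $\alpha/\beta^2=12\mu$, so that it becomes $L$-smooth with a $(\mu,5)$-certificate. In each part we fix $\alpha$ first and then work in unscaled units.

(a) Take $\alpha=4\Delta/3$. Answer every query with $e_1$, and let $Z$ be the set of queries. Since $d\ge T+3$, some unit vector is orthogonal to $e_1$, to $Z$ and to $\hat x$. Use it as the $q$-axis. Apply (\ref{eq:oned}) with $\Lambda=M/4$ to the first coordinates of the queries, and set $\Psi(z)=\gamma(\ip{e_1}z)$. If $T\le M/512$, Lemma~\ref{lem:hide} applies and gives a function consistent with all the answers. The origin and $\hat x$ both have $q=0$. After rescaling, the initial gap is at most $\Delta$ and the final gap is at least $\Delta/3$.

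(b) Take $\alpha=16\epsilon$. The variance allowed in unscaled units is $\sigma_0^2=\sigma^2/(192\mu\epsilon)$. Write $\R^N$ as the orthogonal sum of $\R e_1$ and one space $E_s$ of dimension $T^2$ for each iteration $s$. Set $a_{t,s}=0$ for $s\ge t$, and define
\[
Z_t=\Big\{z:\ \ip{e_1}z=-\sum_sa_{t,s},\quad\|z_{E_s}\|=\frac{a_{t,s}\sigma_0}{\sqrt{b_s}}\text{ for all }s\Big\},\qquad Z=\bigcup_tZ_t .
\]
These sets are compact, and they are disjoint because $a_{t,t-1}>0$. Let $\gamma_s$ be given by (\ref{eq:oned}) for the values $-a_{t,s}$, of which there are at most $k+1$, with $\Lambda=M\sigma_0^2/(4b_s)$. On $Z_t$ define $\Psi=\sum_s\gamma_s(-a_{t,s})$. For $z\in Z_t$ and $z'\in Z_{t'}$,
\[
|\Psi(z)-\Psi(z')-\ip{e_1}{z-z'}|\le\frac M4\sum_s\frac{\sigma_0^2}{b_s}(a_{t,s}-a_{t',s})^2\le\frac M4\|z-z'\|^2 .
\]
Moreover $0\le\Psi\le4kT/(M\sigma_0^2)$. So Lemma~\ref{lem:hide} applies when $T\le M\sigma_0^2/(512k)$, and this threshold is $\Omega(\kappa\sigma^2/(k\mu\epsilon))$.

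At points of $Z_t\times\{0\}$, let the oracle add to $\nabla f$ the vector $\sigma_0e$, where $e$ is a uniformly random signed basis vector of $E_t$. Elsewhere let it be exact. With probability at least $1/2$, no batch repeats a basis direction. On that event, induction shows that $x_t\in Z_t\times\{0\}$ for every $t$, because $g_t$ is $(e_1,0)$ plus a vector of $E_t$ of norm $\sigma_0/\sqrt{b_t}$. All observed gradients then have zero $q$-coordinate, and so does $\hat x$. Thus $\E f(\hat x)\ge1/8$. After rescaling, the initial gap is at most $12\epsilon$ and the expected final gap is at least $2\epsilon$.
\end{proof}

\section{Conclusions}
For smooth PL functions, the Lipschitz constant $K$ of a field satisfying (\ref{eq:cert}) determines the worst-case value of extrapolation. Relative to the PL rates of GD and SGD, random extrapolation gains a factor $\sqrt{\kappa/K}$ in the logarithmic term and a factor $\kappa/K$ in the noise term. In high dimension, and for $K$ and $\Delta/\epsilon$ above absolute constants, no algorithm gains more.

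Two questions remain open. Our stochastic method needs an upper bound on $K$, and we do not know the cost of adapting to it under noise. Also, Theorem~\ref{thm:sep}(b) does not cover random or adaptive step sizes, or the proximal stagewise scheme of~\cite{xu}.

\begin{thebibliography}{99}\small
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{chewi} S.~Chewi, S.~Bubeck, A.~Salim. On the complexity of finding stationary points of smooth functions in one dimension. \emph{ALT}, 2023.
\bibitem{drori} Y.~Drori, O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. \emph{ICML}, 2020.
\bibitem{even} M.~Even, R.~Berthier, F.~Bach, N.~Flammarion, P.~Gaillard, H.~Hendrikx, L.~Massouli\'e, A.~Taylor. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. \emph{NeurIPS}, 2021.
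\bibitem{fatkhullin} I.~Fatkhullin, N.~He, Y.~Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
\bibitem{fu} Q.~Fu, D.~Xu, A.~Wilson. Accelerated stochastic optimization methods under quasar-convexity. arXiv:2305.04736.
\bibitem{ghadimi} S.~Ghadimi, G.~Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. \emph{SIAM J. Optim.}, 2013.
\bibitem{guzman} C.~Guzm\'an, A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 2015.
\bibitem{hanson} M.~Hanson. On sufficiency of the Kuhn--Tucker conditions. \emph{J. Math. Anal. Appl.}, 1981.
\bibitem{hermant} J.~Hermant. Acceleration for Polyak--\L ojasiewicz functions with a gradient aiming condition. arXiv:2602.10022.
\bibitem{hermant2} J.~Hermant, J.-F.~Aujol, C.~Dossal, L.~Huang, A.~Rondepierre, I.~Waldspurger. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504.
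\bibitem{hinder} O.~Hinder, A.~Sidford, N.~Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. \emph{COLT}, 2020.
\bibitem{jordan} M.~Jordan, G.~Kornowski, T.~Lin, O.~Shamir, M.~Zampetakis. Deterministic nonsmooth nonconvex optimization. \emph{COLT}, 2023.
\bibitem{karimi} H.~Karimi, J.~Nutini, M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem{kornowski} G.~Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.
\bibitem{legruyer} E.~Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. \emph{Geom. Funct. Anal.}, 2009.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{tyurin} A.~Tyurin, Q.~Pham, V.~Khrulkov, I.~Oseledets. LongTails: automated research in optimization. arXiv:2611.13872.
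\bibitem{wang} J.-K.~Wang, A.~Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. \emph{ICLR}, 2023.
\bibitem{wells} J.~Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J. Differential Geom.}, 1973.
\bibitem{xu} Y.~Xu, Z.~Yuan, S.~Yang, R.~Jin, T.~Yang. On the convergence of (stochastic) gradient descent with extrapolation for non-convex optimization. arXiv:1901.10682.
\bibitem{yue} P.~Yue, C.~Fang, Z.~Lin. On the lower bound of minimizing Polyak--\L ojasiewicz functions. \emph{COLT}, 2023.
\bibitem{zhang} Q.~Zhang, A.~Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. \emph{ICML}, 2024.
\bibitem{zhou} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.
\end{thebibliography}
\end{document}
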